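# Reinforcement Learning for Stochastic Linear Systems with Convex Constraints: a Sparse Reward and Budget Curriculum with Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a reward design for constrained optimal control under disturbances, with a guarantee for the policy that a learning algorithm actually returns. The system is linear, finite-horizon, unknown and partially observed. The disturbances are log-concave, the constraints and costs are convex, and the agents' information is partially nested. The reward has explicit weights and is zero on every failed episode, and a curriculum shrinks the constraint budget geometrically. Suppose that some affine policy meets the constraints and a cost cap $\tau$ with margin $\rho$, except with polynomially small probability. We prove that entropy-regularized natural policy gradient, started from the zero gain, returns a policy that fails with probability at most $\delta$ and costs at most $\delta\tau$ more than the best such policy. The number of episodes is polynomial in the dimensions, the horizon, $1/\delta$ and $\log((1+b_0)/\rho)$, where $b_0$ is the initial budget. The system matrices enter only through this logarithm. For policies that are linear in policy-independent features, the disturbance law may be arbitrary. We also show that the weight ratio is optimal up to a logarithmic factor, and that a fixed number of predetermined stages can require exponentially many episodes.

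## 1. Introduction

Optimal control with terminal and state constraints arises in rendezvous, formation and motion planning tasks. When such a task is solved by reinforcement learning (RL), the constraints are expressed through a reward, whose weights are usually found by trial and error.

Concerning the weights, Zhang et al. (2022) show that a sufficiently large penalty is exact. Ni et al. (2025) give explicit weights for noiseless systems, together with a curriculum that gradually reduces a constraint budget. Their theorems describe the global maximizer of the return. The benefit of the curriculum is supported by experiments, and stochastic disturbances are left for future work.

Concerning convergence, the closest guarantees are listed in Table 1. They use informative rewards, and their bounds contain constants of the system or of the curriculum.

**Table 1.** Related convergence guarantees

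| Work | Setting | The bound involves |
|---|---|---|
| Fazel et al. (2018) | Quadratic cost, state feedback | Polynomials in system norms and initial cost |
| Furieri et al. (2020) | Quadratic cost, distributed output feedback | Local gradient dominance and smoothness constants |
| Perdomo et al. (2021) | Quadratic cost, curriculum on the discount factor | Polynomials in system norms and optimal cost |
| Li et al. (2023) | Finite state space, given curriculum | A Lipschitz reward, close tasks and a near-optimal start |
| Zaccaria et al. (2026) | Finite partially observed model, expected-cost constraint | Filter stability and a Slater constant |

It therefore remains to decide whether a sparse reward and a budget curriculum lead a gradient method to the constrained optimum. There are three obstacles:

- The initial success probability can be exponentially small.
- An unstable system makes the problem exponentially ill-conditioned in the horizon.
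- The objective can have local maxima that give up on a constant fraction of the scenarios.

This paper overcomes these obstacles for linear systems with convex constraints. It makes three contributions.

1. We give explicit weights and a predetermined curriculum under which model-free natural policy gradient needs polynomially many episodes (Theorem 1). The result assumes log-concave disturbances and partially nested information. It compares with affine policies that have a positive margin with very high probability. The scale of the system and the margin enter only logarithmically, and no guidance reward or feasible initial policy is needed.
2. For policies that are linear in policy-independent features, we remove the assumptions on the disturbance law and the information structure (Corollary 1).
3. We show that the terminal reward must exceed the cost scale by a factor of order $1/\delta$. We also show that, with hidden states and sparse returns, any algorithm needs exponentially many episodes if it uses a fixed number of predetermined budgets (Theorem 2).

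Several ingredients come from earlier work. The update is a natural policy gradient (Kakade, 2001), with a covariance step of the kind used in natural evolution strategies (Glasmachers et al., 2010). The analysis uses partial nestedness (Ho and Chu, 1972) and purified outputs (Ben-Tal et al., 2006). For one deterministic convex set, optimization from membership queries is known to take polynomial time (Kalai and Vempala, 2006; Lee et al., 2018). The link between annealing and interior-point methods (Abernethy and Hazan, 2016) motivates our path-following view. When sampled constraints are available explicitly, the scenario approach applies (Calafiore and Campi, 2006). Here each scenario occurs once, and its constraints are revealed only as success or failure.

The main new step is that every nearly stationary policy lies within polynomially many of its own exploration standard deviations of every reference policy. Each tightening of the budget then loses so little return that the success probability stays near one throughout training.

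Section 2 formulates the problem. Section 3 presents the design and its guarantee. Section 4 gives the lower bounds, and Section 5 concludes.

**Notations:** $|\cdot|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ are the Euclidean, maximum and Frobenius norms. For a random vector $X$, $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. The standard Gaussian density in any dimension is $\varphi$. The letters $C,C_1,C_2$ denote universal constants, and $\tilde O$ hides logarithmic factors.

## 2. Preliminary and Problem Formulation

This section recalls three standard facts and then defines the control problem and the policies.

### 2.1 Preliminary

A random vector is *log-concave* if it has a log-concave density on some affine subspace. Gaussian vectors, uniform vectors on convex bodies and constants are examples.

- **(F1)** (Prékopa, 1973) Marginals of log-concave functions are log-concave. Affine images and independent products of log-concave vectors are log-concave.
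- **(F2)** (Borell, 1974) If $X$ is log-concave and $q\ge2$, then $\|X\|_{L^q}\le Cq\|X\|_{L^2}$.
- **(F3)** (Marcinkiewicz–Zygmund; see Ren and Liang, 2001) If $\bar X$ is the mean of $N$ independent copies of a scalar $X$ and $q\ge2$, then $\|\bar X-\mathbb EX\|_{L^q}\le C\sqrt{q/N}\,\|X\|_{L^q}$.

### 2.2 Stochastic Constrained Control Problem

The joint state, input and observation of the agents obey
$$x(t+1)=A_tx(t)+B_tu(t)+w_x(t),\qquad y(t)=O_tx(t)+w_y(t),\qquad 0\le t<t_f.\tag{1}$$
The vector $w\in\mathbb R^m$ collects $x(0)$ and all noises, which may be correlated in time. We stack the inputs in time order as $u=(u_1,\dots,u_d)$ and the observations as $y$.

The state constraints are $g_t(x(t),u(t),\omega)\le0$ for $t<t_f$, and the terminal constraint is $g_{t_f}(x(t_f),\omega)\le0$. The input constraint is $\|u\|_\infty\le1$, and the stage costs are $c_t(x(t),u(t),\omega)\ge0$. Here $\omega$ describes any further randomness in the constraints and costs. The learner knows none of these matrices, functions or distributions.

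**Assumption 1.** The vector $w$ is log-concave. The variable $\omega$ is independent of $w$ and has an arbitrary law. The functions $g_t$ and $c_t$ are measurable, and they are convex for each $\omega$.

Given a cost cap $\tau>0$, the normalized cost and the violation of an episode are
$$c=\frac1\tau\sum_{t<t_f}c_t,\qquad g=\max\Big\{\max_{t\le t_f}g_t,\ \|u\|_\infty-1,\ c-1\Big\}.\tag{2}$$
For each $\omega$, both are jointly convex in $(u,w)$. We write $c(u)$ and $g(u)$ when $(w,\omega)$ is understood. An episode *succeeds* if $g\le0$.

### 2.3 Policy Formulation

The agent that chooses $u_j$ knows a set $Y_j$ of scalar observations and a set $U_j\subseteq\{1,\dots,j-1\}$ of earlier inputs. By (1), $y=\hat y+Gu$, where the zero-input observation $\hat y$ is linear in $w$.

**Assumption 2 (partial nestedness).** (a) If $l\in Y_j$ and $G_{li}\ne0$, then $i\in U_j$. (b) If $i\in U_j$, then $Y_i\subseteq Y_j$.

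This holds for one agent with full memory, and for agents that share their data with a one-step delay. It also holds for dynamically decoupled agents that use only their own histories and interact through constraints and costs.

Let $h=h(u,w)=(1,y,u)$. Let $\mathcal K$ be the space of matrices whose row $j$ uses only the constant and the entries in $Y_j$ and $U_j$. Each $K\in\mathcal K$ defines the decentralized affine policy $u=Kh$, which we assess by
$$\mathrm{Fail}(K)=\mathbb P(g>0),\qquad \mathrm{Cost}(K)=\tau\,\mathbb E\big[c\,\mathbf 1\{g\le0\}+\mathbf 1\{g>0\}\big].$$
A failed episode is thus charged the full cap.

During training, the agents explore with
$$u=Kh+Lz,\qquad z\sim\mathcal N(0,I_d),\qquad \det L>0.\tag{3}$$
The vector $z$ is drawn from a common seed before each episode, independently of $(w,\omega)$. Every episode runs until $t_f$. Training is centralized, and the returned policy uses no common randomness.

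**Assumption 3.** A number $b_0\ge0$ is known such that $\mathbb P(g>b_0)\le\delta/8$ when $K=0$ and $L=I$.

Here $\delta\in(0,1/2]$ is the target accuracy. By Markov's inequality, any $b_0\ge8\,\mathbb E\max\{g,0\}/\delta$ will do.

## 3. Reward Design with Convergence Guarantees

This section specifies the reward, the curriculum and the update, and then states the main result.

### 3.1 Reward Weights and Curriculum

Fix a margin $\rho\in(0,1)$ and a confidence parameter $\zeta\in(0,1)$. Set
$$\ell=1+\log\frac{1+b_0}{\rho},\qquad \theta=\frac{\delta}{48\ell},\qquad \kappa=\frac{\theta\delta}{44d}.\tag{4}$$
At budget $b\ge0$, the return of an episode and the training objective are
$$r_b=\mathbf 1\{g\le b\}\Big(1-\frac{\theta c}{1+b}\Big),\qquad J_b=\mathbb E\,r_b,\qquad V_b=J_b+\kappa\log\det L.\tag{5}$$
By (2), $r_b\in[1-\theta,1]$ whenever $g\le b$. The last term of $V_b$ is the usual entropy bonus.

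In the notation of Ni et al. (2025), the terminal weight is $\alpha=1$, the guidance weight is zero, and the cost weight is $\mu=-\theta/((1+b)\tau)$. All failures receive the same return. Their noiseless condition $\alpha>|\mu|\tau$ is replaced, at the last stage, by
$$\alpha=\frac{48\ell}{\delta}\,|\mu|\tau.\tag{6}$$

Let $n=\dim\mathcal K+d(d+1)/2$. The remaining parameters are
$$R=\frac{C_1(d+m)\sqrt{\log(1/\kappa)}}{\kappa},\qquad \eta=\frac{\kappa d}{R},\qquad \varepsilon=\frac\eta R,\qquad N=\Big\lceil\frac{C_2\,dn^2}{\eta^2}\log^5\frac{n}{\eta\zeta}\Big\rceil.\tag{7}$$
With $S=\lceil\ell/\varepsilon\rceil$, the budgets are
$$b_k=\rho\big[(1+b_0/\rho)^{1-k/S}-1\big],\qquad k=0,\dots,S.\tag{8}$$
Thus $b_k+\rho$ decreases geometrically, and $b_S=0$ gives the original constraints.

**Algorithm 1.** Start from $K=0$ and $L=I$. For $k=0,\dots,S$, set $b=b_k$ and repeat the following.

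1. Run $N$ new episodes of (3). Write $\hat{\mathbb E}$ for the average over this batch.
2. Compute
$$\hat\Delta\in\arg\min_{\Delta\in\mathcal K}\hat{\mathbb E}\,|r_bz-L^{-1}\Delta h|^2,\qquad \hat\Gamma=\hat{\mathbb E}\big[r_b(zz^\top-I)\big]+\kappa I,$$
and let $\hat s=\big(\hat{\mathbb E}|L^{-1}\hat\Delta h|^2+\|\hat\Gamma\|_F^2\big)^{1/2}$.
3. If $\hat s\le\eta/4$, end the stage. Otherwise put $\gamma=\eta/(2000\hat s)$ and update
$$K\leftarrow K+\gamma\hat\Delta,\qquad L\leftarrow L(I-\gamma\hat\Gamma)^{-1}.$$

After stage $S$, return $K$.

The pair $(\hat\Delta,\hat\Gamma)$ is the sample natural gradient of $V_b$, with one Fisher block for the gain and one for the exploration covariance.

### 3.2 Main Result

We compare with the set of *reference policies*
$$\Pi^\star=\big\{K^\star\in\mathcal K:\ \mathbb P(g>-\rho)\le\eta^2\ \text{ under }u=K^\star h\big\}.\tag{9}$$
This set contains every affine policy that has margin $\rho$ almost surely. The allowance $\eta^2$ accommodates unbounded noise.

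**Theorem 1.** Let $C_1,C_2$ be sufficiently large universal constants. Suppose that Assumptions 1–3 hold and that $\Pi^\star$ is nonempty. With probability at least $1-\zeta$, Algorithm 1 stops within $10^4\delta/\eta^2$ batches and returns a gain $K$ satisfying
$$\mathrm{Fail}(K)\le\delta,\qquad \mathrm{Cost}(K)\le\inf_{K^\star\in\Pi^\star}\mathrm{Cost}(K^\star)+\delta\tau.$$
On the same event, every policy used in stage $k$ satisfies $\mathbb P(g\le b_k)\ge1-\delta/4$.

**Proof.** See Appendix A. ∎

The total number of episodes is $\tilde O\big(n^2d^5(d+m)^4\ell^8\delta^{-15}\big)$. These exponents are large and have not been optimized. However, the bound contains no system norm, controllability or observability constant, Lipschitz constant or lower bound on the noise covariance. An open-loop response that grows exponentially with $t_f$ adds only $O(t_f)$ to $\ell$.

Log-concavity and nestedness are used to handle feedback from signals that the policy itself affects. Without such feedback, both can be dropped.

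**Corollary 1.** Let $A_t$, $B_t$, $x(0)$ and the disturbances be arbitrary measurable functions of $\omega$, whose law is arbitrary. Let $g_t$ and $c_t$ be as in Assumption 1. Consider policies $u(t)=\Phi_t(\omega)\vartheta$ with $\vartheta\in\mathbb R^d$, where the features $\Phi_t$ do not depend on $\vartheta$. Add $\|\vartheta\|_\infty-1$ to the maximum in (2). Run Algorithm 1 with $\vartheta$ in place of $u$, with $h=1$ and $m=0$. If Assumption 3 holds and $\Pi^\star$ is nonempty for this policy class, then the conclusions of Theorem 1 hold.

**Proof.** See Appendix C. ∎

For example, the features may be nonlinear functions of each agent's initial measurement or of measured disturbances.

**Remark 1.** A terminal time $t_f<t_{\max}$ that is chosen before the episode can also be optimized. Run Algorithm 1 for each horizon, stopping at the batch limit of Theorem 1. Estimate Fail and $\mathrm{Cost}/\tau$ of each output to within $\delta$, which takes $O(\delta^{-2}\log(t_{\max}/\zeta))$ episodes per horizon by Hoeffding's inequality. Keep the output of lowest estimated cost among those with estimated failure at most $2\delta$. If some horizon has a reference policy, then with probability at least $1-t_{\max}\zeta$ this output has $\mathrm{Fail}\le3\delta$ and costs at most $3\delta\tau$ more than the best reference policy of any horizon.

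## 4. Limits of Reward and Curriculum Design

This section shows why the design needs many stages and a large weight ratio, and why a local analysis of the last stage would not suffice. All the examples have one time step and no observations, and they satisfy Assumptions 1 and 2.

**Theorem 2.**

**(a) Stages.** Let $\rho\le1/2$, and fix a set of $s$ budgets in advance. There is a family of noiseless problems with $d$ inputs and zero cost that has the following properties. Each problem has a policy of margin $\rho$ and satisfies Assumption 3 with $b_0=1+2\sqrt{2\log(16d/\delta)}$. If an algorithm sees only the returns of $N'$ episodes at these budgets, and outputs a feasible input with probability at least $1/2$ on every problem of the family, then
$$N'+1\ge\tfrac12(Q/4)^d,\qquad Q=\rho^{-1/(s+1)}.$$
If all positive budgets are at least $1/s$, the same statement holds with $Q=1/(s\rho)$.

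**(b) Weights.** For each $\delta\in(0,1/2]$ there is a problem that has a policy of margin $1/4$ and the following property. Let the return be $\alpha+\mu\tau c$ on success and $0$ on failure, with $\mu<0<\alpha$. If $\alpha<|\mu|\tau/(16\delta)$, then every maximizer of the expected return fails with probability greater than $\delta$.

**(c) Local maxima.** For each $\kappa\in(0,1/5)$ and all sufficiently small $\rho$, there is a problem that has a policy of margin $\rho$ and for which $V_0$ has a local maximum $(K,L)$ with $\mathrm{Fail}(K)\ge1/2$.

**Proof.** See Appendix B. ∎

By part (a), an episode count polynomial in $d$ and $\log(1/\rho)$ requires $\Omega(\log(1/\rho)/\log\log(1/\rho))$ predetermined stages. If the budgets are equally spaced between $b_0$ and $0$, as in the schedule of Ni et al. (2025), then the number of stages or of episodes must grow as a power of $1/\rho$. By part (b), the ratio (6) is optimal up to a factor $O(\ell)$.

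## 5. Conclusion

For linear systems with convex constraints, log-concave disturbances and partially nested information, a sparse reward and a geometric budget curriculum make natural policy gradient globally convergent with polynomially many episodes. The weights are computed from the accuracy, the cost cap, the input dimension and one logarithm.

The result has several limits. It compares only with affine policies, and these must fail far less often than the returned policy. Training episodes may violate the original constraints. The algorithm is analyzed in exact arithmetic, and its constants are not meant for direct use. Nonlinear dynamics and nonconvex collision constraints are not covered, although collision constraints that have been replaced by fixed separating half-spaces are.

## Appendix A. Proof of Theorem 1

The proof has seven steps. We use the following consequences of (4) and (7), with $C_1\ge1$:
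$$\kappa\le\tfrac1{8448},\qquad \eta\le\kappa^2/C_1,\qquad \eta R=\kappa d,\qquad \varepsilon\kappa d=\eta^2,\qquad 11\kappa d\le\theta.\tag{A.1}$$
Fix any $K^\star\in\Pi^\star$, and let $u^\star(w)$ be its closed-loop input. Call $(w,\omega)$ *good* if $g(u^\star)\le-\rho$, and *bad* otherwise. By (9), $\mathbb P(\text{bad})\le\eta^2$.

**Step 1. Express the reference policy in the learner's coordinates.**

Fix a policy $(K,L)$. By Assumption 2(a), for every $\Delta\in\mathcal K$ the Jacobian $N_\Delta$ of $u\mapsto\Delta h(u,w)$ is strictly lower triangular. Hence, for fixed $w$,
$$z=L^{-1}\big(u-Kh(u,w)\big)$$
is an affine bijection with Jacobian determinant $1/\det L$. Denote its inverse by $u(z,w)$, which is affine in $(z,w)$. The Jacobian of $L^{-1}\Delta h$ with respect to $z$ is $L^{-1}N_\Delta(I-N_K)^{-1}L$, and it has trace zero.

Define $z^\star(w)=L^{-1}(K^\star-K)h(u^\star(w),w)$, so that $u(z^\star(w),w)=u^\star(w)$. We claim that some $\Delta^\star\in\mathcal K$ satisfies
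$$L^{-1}\Delta^\star h(u,w)=z^\star(w)\qquad\text{for all }(u,w).\tag{A.2}$$

Let $h_j$ be the part of $h$ that is available for $u_j$. We show by induction on $j$ that $h_j(u^\star(w),w)$ is an affine function of $\hat y_{Y_j}$. For $i\in U_j$, the input $u_i^\star$ is affine in $\hat y_{Y_i}$ by the induction hypothesis, and $Y_i\subseteq Y_j$. For $l\in Y_j$, the observation under $K^\star$ is $\hat y_l+\sum_{i\in U_j}G_{li}u_i^\star$. This completes the induction.

For every input $u$ and every $l\in Y_j$, we have $\hat y_l=y_l-\sum_{i\in U_j}G_{li}u_i$, which is linear in $h_j(u,w)$. So entry $j$ of $(K^\star-K)h(u^\star(w),w)$ is a fixed linear function of $h_j(u,w)$. This proves (A.2).

**Step 2. Bound the effect of a small perturbation.**

Let $a(z,w)=Mz+a_0(w)$ be an affine map into $\mathbb R^d$, and put $\psi_a=z\cdot a-\operatorname{tr}M$. Gaussian moments give
$$\|a\|_{L^2}^2=\|M\|_F^2+\mathbb E|a_0|^2,\qquad \mathbb E\psi_a^2=\|a\|_{L^2}^2+\operatorname{tr}M^2\le2\|a\|_{L^2}^2.$$
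Let $J_b[a]$ be the expected return of $u(z,w)$ when, given $(w,\omega)$, the vector $z-a(z,w)$ is standard Gaussian. We show that
$$\big|J_b[a]-J_b-\mathbb E[r_b\psi_a]\big|\le8\|a\|_{L^2}^2\qquad\text{if }\|a\|_{L^2}\le\tfrac12.\tag{A.3}$$

Fix $w$, and for $t\in[0,1]$ consider the density $q_t(z)=\det(I-tM)\,\varphi(z-ta)$. Under $q_t$, the vector $z'=z-ta$ is standard Gaussian, and $a=M_tz'+a_t$ with
$$M_t=(I-tM)^{-1}M,\qquad a_t=(I-tM)^{-1}a_0.$$
Since $\|M\|_F\le1/2$, the quantity $\sigma_t^2=\|M_t\|_F^2+|a_t|^2$ is at most $4\sigma_0^2$. Moreover,
$$\partial_t\log q_t=z'\cdot a-\operatorname{tr}M_t,\qquad \partial_t^2\log q_t=-|a|^2-\operatorname{tr}M_t^2.$$
It follows that
$$\int|\partial_t^2q_t|\le\int\big[(\partial_t\log q_t)^2+|\partial_t^2\log q_t|\big]q_t\le4\sigma_t^2\le16\sigma_0^2.$$
Since $0\le r_b\le1$, Taylor's formula and averaging over $(w,\omega)$ give (A.3).

**Step 3. Show that each batch either improves the policy or certifies stationarity.**

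For $v=(\Delta,\Gamma)$ with $\Delta\in\mathcal K$ and $\Gamma$ symmetric, define
$$a_v=L^{-1}\Delta h+\Gamma z,\qquad \|v\|^2=\mathbb E|L^{-1}\Delta h|^2+\|\Gamma\|_F^2,\qquad \mathcal G(v)=\mathbb E[r_b\psi_{a_v}]+\kappa\operatorname{tr}\Gamma.$$
By Step 1, $\psi_{a_v}=z\cdot a_v-\operatorname{tr}\Gamma$. Also $\|a_v\|_{L^2}\le\sqrt2\|v\|$. Call the policy *stationary at $b$* if
$$|\mathcal G(v)|\le\eta\|v\|\qquad\text{for all }v.\tag{A.4}$$

Let $\hat{\mathcal G}$, $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle_N$ be the batch versions of $\mathcal G$, of $\|\cdot\|$ and of its inner product. With $\hat v=(\hat\Delta,\hat\Gamma)$, the normal equations give $\hat{\mathcal G}(v)=\langle\hat v,v\rangle_N$, and $\hat s=\|\hat v\|_N$. Call a batch *accurate* if, for all $v$,
$$\tfrac12\|v\|\le\|v\|_N\le2\|v\|,\qquad |\hat{\mathcal G}(v)-\mathcal G(v)|\le\tfrac{\eta}{16}\|v\|.$$

*Probability of accuracy.* Directions with $\|v\|=0$ contribute nothing, almost surely. Take an orthonormal basis $v_i=(\Delta_i,\Gamma_i)$ of a complement of these directions. It has at most $n$ elements. The vectors $z$, $a_{v_i}$ and $L^{-1}\Delta_ih$ are log-concave by (F1). By (F2) and Cauchy–Schwarz, the variables
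$$r_b\psi_{a_{v_i}}\qquad\text{and}\qquad(L^{-1}\Delta_ih)\cdot(L^{-1}\Delta_jh)$$
have $L^q$ norms at most $Cq^2\sqrt d$. By (F3) and Markov's inequality, with probability at least $1-2n^2e^{-q}$ all their batch means are within $Cq^{5/2}\sqrt{d/N}$ of their expectations.

Take $q=\log\big(2\cdot10^4n^2/(\eta^2\zeta)\big)$. For large $C_2$, the deviations are at most $\eta/(16n)$, which implies accuracy. Each batch is fresh, so with probability at least $1-\zeta$ the first $10^4\delta/\eta^2$ batches are all accurate. We work on this event, which does not depend on $K^\star$.

*End of a stage.* If $\hat s\le\eta/4$, then $|\mathcal G(v)|\le(\eta/2+\eta/16)\|v\|$ for all $v$. So the policy is stationary at $b$.

*Update.* Otherwise the algorithm moves along $v=(\Delta,\Gamma)=\gamma\hat v$, and accuracy gives
$$\|v\|\le\frac{\eta}{1000},\qquad \mathcal G(v)\ge\frac{\eta}{2000}\cdot\frac\eta4-\frac\eta{16}\cdot\frac\eta{1000}=\frac{\eta^2}{16000}.$$
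Under the new policy, $(I-\Gamma)(z-L^{-1}\Delta h)$ is standard Gaussian. Its expected return is therefore $J_b[a]$ with $a=a_v-\Gamma L^{-1}\Delta h$. The last term has $L^2$ norm at most $\|v\|^2/2$, so $\|a\|_{L^2}\le\frac32\|v\|$. By (A.3),
$$\big|J_b^{\rm new}-J_b-\mathbb E[r_b\psi_{a_v}]\big|\le19\|v\|^2.$$
We also have $\log\det(I-\Gamma)^{-1}\ge\operatorname{tr}\Gamma$ and $|\mathbb E[r_b\psi_{a_v}]|\le2\|v\|$. Hence
$$V_b^{\rm new}-V_b\ge\mathcal G(v)-19\|v\|^2\ge\frac{\eta^2}{25000},\qquad |J_b^{\rm new}-J_b|\le\frac14.\tag{A.5}$$

**Step 4. Prove that a stationary policy is close to the reference policy.**

We show that stationarity at any $b\ge0$ implies
$$d+\mathbb E|z^\star(w)|^2\le R^2.\tag{A.6}$$
The idea is that a distant feasible point makes the return almost monotone in one direction. Stationarity in the mean then makes the return almost flat in that direction, which contradicts stationarity in the variance.

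*Choice of a disturbance.* Let $Z=\|z^\star\|_{L^2}$. We may assume $Z>0$. We use coordinates on the affine hull of the support of $w$, whose dimension is $m'\le m$. Let $p$ be the upper semicontinuous density of $w$ there, with $p=1$ if $m'=0$, and let $\bar w$ maximize $p$. We need three estimates.

- By (F2) and the Paley–Zygmund inequality, $\mathbb P(|z^\star(w)|\ge Z/2)\ge\chi$ for a universal $\chi\in(0,1)$.
- Log-concavity gives $\sqrt{p(w)p(\bar w)}\le p((w+\bar w)/2)$, so $\mathbb E\sqrt{p(\bar w)/p(w)}\le2^m$. With $\Lambda_0=2m\log2+2\log(4/\chi)$, the event $p(w)<e^{-\Lambda_0}p(\bar w)$ therefore has probability at most $\chi/4$.
- By Markov's inequality, the event $\mathbb P(\text{bad}\mid w)>\eta$ has probability at most $\eta$. This is at most $\chi/4$ for large $C_1$.

Hence there is a point $w_0$ with
$$D:=|z^\star(w_0)|\ge Z/2,\qquad p(w_0)\ge e^{-\Lambda_0}p(\bar w),\qquad \mathbb P_\omega\big((w_0,\omega)\text{ is bad}\big)\le\eta.$$
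Put $\mathbf e=z^\star(w_0)/D$ and $\Lambda=d+m+\Lambda_0$.

*Near monotonicity.* Let $f_\omega(z,w)$ be the return $r_b$ of $u(z,w)$. It is positive and concave on a convex set and zero elsewhere, so it is log-concave. Define
$$H_\omega(\xi)=\iint f_\omega(\xi\mathbf e+z',w)\,\varphi(z')\,p(w)\,dz'\,dw,$$
where $z'$ ranges over $\mathbf e^\perp$. By (F1), $H_\omega$ is log-concave, and it takes values in $[0,1]$. It is therefore unimodal, and the positive and negative parts $\nu_\omega^\pm$ of $dH_\omega$ each have mass at most $1$.

Suppose that $(w_0,\omega)$ is good. Then $f_\omega(D\mathbf e,w_0)\ge1/2$. For $s\in(0,1)$, put $\xi_s=s\xi+(1-s)D$ and $w_s=sw+(1-s)w_0$. Log-concavity and $f_\omega\le1$ give
$$f_\omega(\xi_s\mathbf e+sz',w_s)\ge2^{-(1-s)}f_\omega(\xi\mathbf e+z',w),\qquad p(w_s)\ge e^{-\Lambda_0(1-s)}p(w).$$
Also $\varphi(sz')\ge\varphi(z')$. Substituting $(sz',w_s)$ for the integration variables in $H_\omega(\xi_s)$ yields
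$$H_\omega(\xi_s)\ge s^{d-1+m'}e^{-(1-s)(\Lambda_0+\log2)}H_\omega(\xi)\ge H_\omega(\xi)-\Lambda(1-s).$$
If $\xi<\xi_s\le D/2$, then $1-s\le2(\xi_s-\xi)/D$. So $\nu^-_\omega$ has density at most $2\Lambda/D$ on $(-\infty,D/2)$, and
$$\int\varphi\,d\nu_\omega^-\le\frac{2\Lambda}{D}+\varphi(D/2)\le\frac{3\Lambda}{D}.\tag{A.7}$$
If $(w_0,\omega)$ is bad, the same integral is at most $1$.

*Use of stationarity.* Integration by parts gives
$$I_1(\omega):=\int\xi\varphi H_\omega\,d\xi=\int\varphi\,dH_\omega,\qquad I_2(\omega):=\int(\xi^2-1)\varphi H_\omega\,d\xi=\int\xi\varphi\,dH_\omega.$$
Apply (A.4) to two unit directions: first $\Delta h\equiv L\mathbf e$ with $\Gamma=0$, and then $\Delta=0$ with $\Gamma=\mathbf e\mathbf e^\top$. Since $\omega$ is independent of $(z,w)$, this gives
$$|\mathbb EI_1|\le\eta,\qquad |\mathbb EI_2+\kappa|\le\eta.$$

Let $T=2\sqrt{\log(1/\kappa)}$. Then $2\varphi(T)\le\kappa^2$, and $|\xi|\varphi(\xi)\le T\varphi(\xi)+T\varphi(T)$ for all $\xi$. Since $\int\varphi\,d(\nu_\omega^++\nu_\omega^-)=I_1+2\int\varphi\,d\nu^-_\omega$, we obtain
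$$|I_2|\le T\Big(I_1+2\int\varphi\,d\nu_\omega^-+\kappa^2\Big).$$
Now use (A.7) and average over $\omega$:
$$\kappa-\eta\le T\big(3\eta+6\Lambda/D+\kappa^2\big).$$
By (A.1), $\eta\le\kappa^2$ and $5T\kappa\le1/2$. So $\kappa/2\le6\Lambda T/D$, and $Z\le2D\le24\Lambda T/\kappa$. Since $\Lambda\le C(d+m)$, this proves (A.6) for large $C_1$.

**Step 5. Bound the loss caused by one budget reduction.**

Let the policy be stationary at $b$, and write $u^{[s]}=u^\star+s(u-u^\star)$. By (A.2), the direction $v^\star=(-\Delta^\star,I)$ has $a_{v^\star}=z-z^\star$. By (A.6), $\|v^\star\|=\|a_{v^\star}\|_{L^2}\le R$. Then (A.4) gives
$$|\mathbb E[r_b\psi_{a_{v^\star}}]|\le\kappa d+\eta R=2\kappa d.$$

If $z'=z-ta_{v^\star}$ is standard Gaussian, then $z-z^\star=(z'-z^\star)/(1-t)$. Hence $J_b[ta_{v^\star}]=\mathbb E\,r_b(u^{[1/(1-t)]})$. For $|t|\le\varepsilon$, (A.3) and (A.1) give
$$\big|\mathbb E\,r_b(u^{[1/(1-t)]})-J_b\big|\le2\varepsilon\kappa d+8\varepsilon^2R^2=10\eta^2.\tag{A.8}$$

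By (8), the next budget $b'$ satisfies $b'+\rho=(1-t)(b+\rho)$ for some $t\in[0,\varepsilon]$. Put $\tilde u=u^{[1/(1-t)]}$, so that $u=(1-t)\tilde u+tu^\star$. Suppose that $(w,\omega)$ is good and $g(\tilde u)\le b$. By convexity,
$$g(u)\le(1-t)b-t\rho=b',\qquad c(u)\le(1-t)c(\tilde u)+t.$$
Since $1+b'\ge\max\{1,(1-t)(1+b)\}$, it follows that $r_{b'}(u)\ge r_b(\tilde u)-\theta t$. This inequality is trivial if $g(\tilde u)>b$, so it holds on the whole good event. With (A.8) and (A.1),
$$J_{b'}\ge J_b-10\eta^2-\eta^2-\theta\varepsilon\ge J_b-2\theta\varepsilon.\tag{A.9}$$

**Step 6. Follow the objective through the curriculum.**

By Assumption 3, initially $V=J\ge1-\delta/8-\theta\ge1-7\delta/48$. Updates increase $V$, by (A.5). The budget is reduced only at stationary policies, so by (A.9) all reductions together lower $V$ by at most $2\theta\varepsilon S\le4\theta\ell=\delta/12$. Thus, at all times,
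$$V\ge1-\frac{11\delta}{48}+\frac{\eta^2}{25000}\cdot(\text{number of updates so far}).\tag{A.10}$$

Given $w$, the density of $u$ is at most $(2\pi)^{-d/2}/\det L$, by Step 1. A positive return requires $\|u\|_\infty\le1+b_0$. Hence $J\le(1+b_0)^d/\det L$, and
$$J\ge\tfrac12\quad\Longrightarrow\quad\kappa\log\det L\le\kappa d\ell\le\delta/48.\tag{A.11}$$

We claim that $J\ge1-\delta/4$ at all times. This holds initially. If it holds before an update or a budget reduction, then $J\ge1/2$ afterwards, by (A.5) or (A.9). Then (A.10) and (A.11) give $J\ge1-\delta/4$ again. Since $\mathbb P(g\le b)\ge J_b$, this proves the last assertion of the theorem.

By (A.11), $V\le1+\delta/48$ at all times. So (A.10) allows at most $6250\,\delta/\eta^2$ updates. There are $S+1\le\delta/\eta^2$ further batches, one at the end of each stage. The algorithm therefore stops before the accurate batches of Step 3 are used up.

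**Step 7. Bound the cost and remove the exploration noise.**

The final policy is stationary at $b=0$. Take $t=-\varepsilon$ in (A.8), and put $s=1/(1+\varepsilon)$, so that $1-s\ge\varepsilon/2$. Pointwise,
$$r_0(u^{[s]})\ge r_0(u)+\theta(1-s)\big[c(u)\mathbf 1\{g(u)\le0\}-c(u^\star)\mathbf 1_{\rm good}\big]-\mathbf 1_{\rm bad}.$$
This follows from convexity if $(w,\omega)$ is good and $g(u)\le0$. In all other cases the right side is nonpositive. Taking expectations and using (A.8),
$$\mathbb E\big[c(u)\mathbf 1\{g(u)\le0\}\big]-\mathbb E\big[c(u^\star)\mathbf 1_{\rm good}\big]\le\frac{22\eta^2}{\theta\varepsilon}=\frac{22\kappa d}{\theta}=\frac\delta2.\tag{A.12}$$

The returned policy produces $\bar u=u(0,w)$, which is the midpoint of $u(z,w)$ and $u(-z,w)$. By Step 6, both of these succeed with probability at least $1-\delta/2$. When they do, $\bar u$ succeeds, and its cost is at most the average of their costs. Hence $\mathrm{Fail}(K)\le\delta/2$, and (A.12) gives
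$$\frac{\mathrm{Cost}(K)}{\tau}\le\mathbb E\big[c(u)\mathbf 1\{g(u)\le0\}\big]+\frac\delta2\le\frac{\mathrm{Cost}(K^\star)}{\tau}+\delta.$$
Since $K^\star\in\Pi^\star$ was arbitrary, the theorem follows. ∎

## Appendix B. Proof of Theorem 2

**Step 1. Hide the solution in a gap between two budgets.**

Let $Q=\rho^{-1/(s+1)}$. One of the $s+1$ intervals $(\rho Q^i,\rho Q^{i+1})$, $0\le i\le s$, contains none of the $s$ values $b+\rho$. Write it as $(\xi/Q,\xi)$, where $\xi\le1$. For the second assertion of (a), take instead $\xi=1/s$ and $Q=1/(s\rho)$. In both cases every permitted budget satisfies $b+\rho\ge\xi$ or $b+\rho\le\xi/Q$. Call budgets of the second kind *small*. The budget $0$ is small.

For $u^\star\in[-\frac14,\frac14]^d$, take the terminal constraint
$$g_1(u)=-\rho+\xi\max\big\{\|u-u^\star\|_\infty,\ 2\|u\|_\infty-\tfrac12\big\}.$$
This is a maximum of affine functions, so it equals $\max_lx_l(1)$ for a suitable system $x(1)=x(0)+B_0u$. The input $u^\star$ has margin $\rho$. Since $g(z)\le2\|z\|_\infty+1/4$, the Gaussian tail bound gives Assumption 3 with the stated $b_0$.

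If $\lambda=(b+\rho)/\xi\ge1$, then $2\|u\|_\infty-\frac12\le\lambda$ implies $\|u-u^\star\|_\infty\le\lambda$. The return at such a budget does not depend on $u^\star$. At a small budget, a positive return requires $\|u-u^\star\|_\infty\le1/Q$. For a fixed $u$ and uniformly random $u^\star$, this has probability at most $(4/Q)^d$.

Fix the randomness of the algorithm, and run it with all returns at small budgets replaced by zero. This produces $N'$ inputs and one output, none of which depends on $u^\star$. Unless one of them lies within $1/Q$ of $u^\star$, the true run is identical and its output is infeasible. The success probability, averaged over $u^\star$, is thus at most $(N'+1)(4/Q)^d$. This proves (a).

**Step 2. Make a rare constraint too expensive to respect.**

Let $d=1$, $\tau=1$, $c=|u|$ and $\mathbb P(\omega=1)=2\delta$. Impose $\frac14-u\le0$ only when $\omega=1$. The input $u=\frac12$ has margin $\frac14$.

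A possibly randomized policy that fails with probability at most $\delta$ must have $\mathbb P(\frac14\le u\le1)\ge\frac12$. Its expected return is then at most $\alpha-|\mu|/8$. The input $u=0$ earns $\alpha(1-2\delta)$, which is larger when $\alpha<|\mu|/(16\delta)$. This proves (b).

**Step 3. Construct a local maximum that gives up one scenario.**

Let $d=1$, $c=0$, $\rho<\frac14$ and $\mathbb P(\omega=1)=\frac12$. Impose $|u-\frac12|-\rho\le0$ only when $\omega=1$. The input $u=\frac12$ has margin $\rho$. For $u=K+Lz$,
$$V_0=W+\tfrac12\mathbb P\big(|u-\tfrac12|\le\rho\big),\qquad W(K,L)=\tfrac12\mathbb P(|u|\le1)+\kappa\log L.$$

We have $W(K,L)<W(0,L)$ for $K\ne0$, and $L\,\partial_LW(0,L)=\kappa-\varphi(1/L)/L$. On $(0,1)$, the function $\varphi(1/L)/L$ increases strictly from $0$ to $\varphi(1)>\frac15$. So $W$ has a strict local maximum at some point $(0,L_\kappa)$.

Take a small closed ball around this point, contained in $\{|K|<\frac14,\ 0<L<1\}$. On this ball, $V_0\to W$ uniformly as $\rho\to0$. For small $\rho$, the maximum of $V_0$ over the ball is therefore attained in its interior. There $|K-\frac12|>\rho$, so $\mathrm{Fail}(K)\ge\frac12$. This proves (c). ∎

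## Appendix C. Proof of Corollary 1

Besides Assumption 3 and the set (9), Appendix A uses only the following properties of the problem:

- For each $\omega$, the functions $g$ and $c$ are convex in $(u,w)$, with $c\ge0$ and $g\ge\max\{\|u\|_\infty-1,\ c-1\}$.
- The vector $w$ is log-concave and independent of $\omega$.
- The vector $h$ is affine in $(u,w)$, and Assumption 2 holds.

Take $\vartheta$ as the decision vector, and let $w$ be a constant. For each $\omega$, the states and physical inputs are affine in $\vartheta$, so the first property holds. The other two hold trivially, since $h=1$. The proof of Theorem 1 therefore applies without change. ∎
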